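# Optimal Covariance Resets for Non-Stationary Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order online regressor gradually stops learning, and a standard remedy is to reset its covariance matrix. We ask how well a drifting target can be tracked if the reset times are chosen by the best possible deterministic rule. For $T$ arbitrary examples in $\mathbb R^d$ and comparators of total drift $V$, the answer is $\Theta\big(d^{5/6}T^{1/3}(V\log(T/V))^{2/3}\big)$, whenever $d\ge2$, $V\ge1$ and $T/V$ exceeds a polynomial in $d$. Against $S$ shifts it is $\Theta\big(T^{1/3}(dS\log(T/S))^{2/3}\big)$. One simple rule attains both rates: reset when the algorithm is *ahead* of a slowly updated reference. The previous guarantee for covariance resets was of order $\sqrt{TV}\log T$, and we show that rules which ignore the labels cannot go below $\sqrt{TV}$. We also prove that no deterministic rule adapts to an unknown amount of drift.

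## I. Introduction

In online regression an algorithm sees an input, predicts a real number, and then learns the true label. Second-order algorithms, such as recursive least squares (RLS), keep a weight vector together with a covariance matrix that serves as a learning rate. The matrix shrinks as examples accumulate. This suits a fixed target, but it leaves the algorithm unable to follow a moving one, such as the echo path of a changing room.

An old remedy is to restore the matrix to its initial value from time to time. CR-RLS [2], [3] does so periodically. Vaits, Moroshko and Crammer [1] proposed ARCOR, which resets when an eigenvalue becomes too small, and bounded its regret by $O(\sqrt{TV}\log T)$. Their second algorithm, LASER, never resets and instead inflates the matrix slightly on every round. For a target moving at speed $\nu$, their bounds scale as $T\nu^{1/2}\log T$ for ARCOR and $T\nu^{2/3}$ for LASER. In one of their experiments ARCOR beats CR-RLS, which they attribute to its data-dependent reset times.

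This raises the question of how much can be gained by choosing those times well. Is the exponent $1/2$ a weakness of one rule, or of resetting itself? We answer the question up to absolute constants.

In Sec. II we recall the stationary algorithm. In Sec. III we define reset algorithms, which use the update of ARCOR with an arbitrary deterministic rule. Sec. IV presents a new rule, CORAL, and Sec. V relates it to earlier work. In Sec. VI-A we bound its regret, and in Sec. VI-B we prove matching lower bounds for every rule. We conclude in Sec. VII. The routine proofs are in the appendix.

There are three main findings.

1. A single regressor with resets reaches the rate $T^{1/3}V^{2/3}$, up to a logarithmic factor, on arbitrary data. Its rule must read the labels to do so.
2. The optimal dimension factor for resets is $d^{5/6}$. For unrestricted algorithms it is known to be $d^{1/3}$ [13].
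3. Abrupt changes are expensive for every rule. Three shifts already force regret of order $T^{1/3}$, and a rule tuned for little drift is polynomially suboptimal when the drift is large.

We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $e_j$ for the $j$th basis vector. The eigenvalues of a symmetric matrix, in decreasing order, are $\lambda_j(A)$. Constants in $O,\Omega,\Theta$ are absolute, and a tilde hides logarithmic factors.

## II. Stationary Online Learning

On round $t=1,\dots,T$ the algorithm receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $\hat y_t$, and receives $y_t\in[-1,1]$. Its loss is $\ell_t(\mathrm{alg})=(y_t-\hat y_t)^2$, and the loss of a vector $v$ is $\ell_t(v)=(y_t-x_t^\top v)^2$. For an interval $J$ of rounds, $L_J(\mathrm{alg})$ and $L_J(v)$ are the sums of these losses over $J$, and $G_J=\sum_{t\in J}x_tx_t^\top$.

We use the update of [1], written in terms of $D_t=r\Sigma_t^{-1}$, where $\Sigma_t$ is the covariance. Its parameters are $r>0$ and a radius $R_B$. Starting from $w_0=0$ and $D_0=rI$,
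$$
\begin{aligned}
\hat y_t&=x_t^\top w_{t-1}, &\tilde D_t&=D_{t-1}+x_tx_t^\top,\\
\tilde w_t&=w_{t-1}+(y_t-\hat y_t)\tilde D_t^{-1}x_t,\qquad & w_t&=\arg\min_{\|w\|\le R_B}\|w-\tilde w_t\|_{D_t}.
\end{aligned}\tag{1}
$$
The stationary algorithm always takes $D_t=\tilde D_t$. Completing the square in $\|v-w_{t-1}\|_{D_{t-1}}^2+\ell_t(v)$, whose minimizer is $\tilde w_t$, gives for every $v$
$$
\ell_t(\mathrm{alg})-\ell_t(v)=\|v-w_{t-1}\|^2_{D_{t-1}}-\|v-\tilde w_t\|^2_{\tilde D_t}+\ell_t(\mathrm{alg})\,x_t^\top\tilde D_t^{-1}x_t .\tag{2}
$$
This identity and the following consequence are standard [1], [4].

**Lemma 1.** *Run the stationary algorithm with $R_B=2$ from the matrix $I$ and any weight vector of norm at most $2$. If $J$ consists of its first $m$ or fewer rounds, then*
$$
L_J(\mathrm{alg})\le\min_{\|v\|\le2}L_J(v)+\kappa,\qquad \kappa=16+9d\ln(1+m/d).
$$

*Proof.* The projection does not increase the distance to $v$, so the distances in (2) telescope to at most $16$. Each loss is at most $9$. Also $x_t^\top\tilde D_t^{-1}x_t\le\ln(\det\tilde D_t/\det D_{t-1})$, and these logarithms sum to $\ln\det(I+G_J)\le d\ln(1+m/d)$. ∎

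## III. Non-Stationary Online Learning

A *comparator* is a sequence $u_1,\dots,u_T$ in the unit ball. The regret against it is $\sum_t(\ell_t(\mathrm{alg})-\ell_t(u_t))$. As in [1], its drift is
$$
V^{(P)}=\sum_{t<T}\|u_{t+1}-u_t\|^P,\qquad P\in\{1,2\},
$$
and we abbreviate $V=V^{(1)}$. Its number of *shifts* $S$ is the number of $t$ with $u_{t+1}\ne u_t$. It has *speed* $\nu$ if $\|u_{t+1}-u_t\|\le\nu$ for all $t$. By Cauchy–Schwarz,
$$
\text{speed }\nu\ \Longrightarrow\ V^{(2)}\le T\nu^2\ \Longrightarrow\ V^{(1)}\le T\nu.\tag{3}
$$

A *reset rule* is a deterministic function of $(x_1,y_1),\dots,(x_t,y_t)$ that chooses between $D_t=\tilde D_t$ and $D_t=rI$. A *reset algorithm* is the update (1) with any such rule, any $r>0$ and any $R_B\in[1,\infty]$. All three may depend on $T$, $d$ and the drift budget. The rule may use unlimited memory and computation. The resets divide the rounds into *segments*.

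A rule is *label-blind* if it does not depend on the labels. ARCOR is label-blind for every sequence of eigenvalue thresholds. So is CR-RLS without a forgetting factor.

Table I lists the smallest worst-case regret in each class. The first two rows are proved in this paper.

**Table I. Optimal regret, in the range of Theorem 2.**

| Algorithms | Drift $V$ | $S$ shifts |
|---|---|---|
| Label-blind resets | $\Theta(\sqrt{TV})$ | not treated |
| All reset rules | $\Theta\big(d^{5/6}T^{1/3}(V\ln\frac TV)^{2/3}\big)$ | $\Theta\big(T^{1/3}(dS\ln\frac TS)^{2/3}\big)$ |
| Unrestricted | $\tilde\Theta(d^{1/3}T^{1/3}V^{2/3})$ [13] | $\tilde O(dS)$ [14] |

## IV. An Algorithm for Non-Stationary Regression

### A. CORAL: COvariance Reset After a Lead

The algorithm runs (1) with $r=1$ and $R_B=2$. Its rule has two parameters, a maximal segment length $m$ and a threshold $\beta$.

The rule keeps a *reference* vector $\theta$ in the unit ball and a matrix $A$, initially $\theta=0$ and $A=4mI$. The reference is fixed within each segment and is never used to predict. Let $\mathrm{cap}(\cdot)$ replace each eigenvalue $\lambda$ of a symmetric matrix by $\min\{\lambda,4m\}$.

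After each round, let $J$ be the current segment so far.

1. If $L_J(\theta)-L_J(\mathrm{alg})\ge\beta$, reset and replace $(\theta,A)$ by
$$
\theta'=\arg\min_{\|v\|\le1}\big\{\|v-\theta\|_A^2+L_J(v)\big\},\qquad A'=\frac{4d}{4d+1}\,\mathrm{cap}(A+G_J).\tag{4}
$$
We say that this segment ends with a *lead*.
2. Otherwise, if $|J|=m$, reset and leave $(\theta,A)$ unchanged.
3. Otherwise, do not reset.

At all times $0\prec A\preceq4mI$.

### B. Discussion

By Lemma 1, each reset may cost $\kappa$. CORAL resets early only after it has gained more than this against the reference. If the reference is close to the comparator, this is also a gain against the comparator, and it pays for the reset. If the reference is far from the comparator, the update (4) makes progress in correcting it. The analysis shows that the second situation can recur often only if the comparator keeps moving.

The rule adds $O(d)$ work per round, since $G_J=\tilde D_t-I$ is already available. Each lead requires an eigendecomposition and a quadratic minimization over a ball. These are the operations that ARCOR uses for its projection.

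## V. Related Work

Covariance resets come from adaptive control [2], [3]. The regret bound of [1] is, to our knowledge, the best previous guarantee for them on arbitrary data. Square-root dependence on the drift is also obtained by projected first-order methods [5], [6] and by discounted second-order methods [7], [8].

The closest work on restarts is that of Baby and Wang [9]. They forecast a scalar sequence of bounded variation observed in independent noise, and obtain the rate $\tilde O(T^{1/3}V^{2/3})$ by restarting an average when a change is detected. They also show that linear forecasters cannot do so, a precursor of our label-blind bound. Their analysis uses the noise model. In our setting the data may be designed to trigger the detector.

For arbitrary data, the rate $\tilde O(T^{1/3}V^{2/3})$ is due to Baby and Wang [10]. Its dimension factor was reduced to $d$ in [11], to $d^{2/3}$ in [12], and to the optimal $d^{1/3}$ by Li et al. [13]. These algorithms combine the predictions of many learners started at different times, following [14]. They can return to an older learner after a false alarm, whereas a reset cannot be undone.

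Several of our tools have antecedents. Summation by parts against bounded sums of gradients appears in [10]. Li et al. [13] bound the covariance from below, control the movement of the comparator through the square root of a potential, and let negative regret pay for restarts in their analysis. Our treatment of the reference uses counterparts of these three devices. The factor $\sqrt d$ in our lower bound arises as in the lower bound of Friedman and Linial for chasing convex bodies [15]: the algorithm pays for each coordinate separately, while the comparator moves in all of them at once.

## VI. Regret Bounds

We prove the following.

**Theorem 2.** *There is an absolute constant $N_0$ such that the following holds for $d\ge2$, $\max\{N_0,d^6\}\le N\le T$, $\nu=1/N$ and $P\in\{1,2\}$.*

*(a) Against comparators with $V^{(P)}\le T\nu^P$, the smallest worst-case regret of a reset algorithm is*
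$$\Theta\big(d^{5/6}\,T\,(\nu\ln N)^{2/3}\big).$$

*(b) If $S=T/N$ is an integer and $S\ge3$, then against comparators with at most $S$ shifts it is*
$$\Theta\big(T^{1/3}(dS\ln N)^{2/3}\big).$$

*(c) If the rule must be label-blind, the answer in (a) becomes $\Theta(T\sqrt\nu)$.*

*CORAL attains the rates in (a) and (b).*

By (3), it suffices in (a) and (c) to prove the upper bounds for $V\le T\nu$ and the lower bounds for comparators of speed $\nu$. Parts (a) and (b) follow from the explicit bounds of Theorems 6 and 10, with the parameters chosen in Appendix D. Part (c) is proved in Appendix E.

### A. Analysis of the CORAL algorithm

Assume $12\kappa\le\beta\le m$, with $\kappa$ as in Lemma 1, and fix a comparator. The proof has three steps. Lemma 3 bounds the regret on a segment and identifies a nonnegative surplus. Lemma 4 relates the surplus to the progress of the reference. Lemma 5 uses this to count the leads.

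For a segment $J$, let $\bar u$ be the comparator on its last round, and let $V_J$ be the drift inside $J$. Let $z$ minimize $L_J$ over the ball of radius $2$, and put $g=\nabla L_J(z)$. For $\|v\|\le1$,
$$
L_J(v)=L_J(z)+g^\top(v-z)+\|v-z\|_{G_J}^2,\qquad \|g\|\le g^\top(v-z)\le3\|g\|.\tag{5}
$$
For $g\ne0$, the lower bound is the optimality condition for $z$ tested at $v-g/\|g\|$. The upper bound uses $\|v-z\|\le3$. Define
$$
\sigma=L_J(z)+\kappa-L_J(\mathrm{alg}),\qquad F_J=\sigma+g^\top(\bar u-z)+\sum_{t\in J}\big(x_t^\top(u_t-z)\big)^2 .
$$
All three terms of the surplus $F_J$ are nonnegative, by Lemma 1 and (5).

**Lemma 3.** *Every segment $J$ satisfies*
$$
\sum_{t\in J}\big(\ell_t(\mathrm{alg})-\ell_t(u_t)\big)\le\kappa-F_J+6\sqrt{m\beta}\,V_J .
$$

*Proof.* Let $\theta$ be the reference on $J$, and let $J'$ be any prefix of $J$, possibly $J$ itself. Before the last round of $J'$ the threshold had not been reached, and $\ell_t(\theta)\le4$. Hence $L_{J'}(\theta)-L_{J'}(\mathrm{alg})\le\beta+4$, and Lemma 1 gives
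$$
L_{J'}(\theta)-\min_{\|v\|\le2}L_{J'}(v)\le\beta+4+\kappa\le2\beta.\tag{6}
$$
A step of length $s=\sqrt{\beta/m}\le1$ from $\theta$ against the gradient stays in the ball of radius $2$. It lowers $L_{J'}$ by at least $s\|\nabla L_{J'}(\theta)\|-ms^2$. By (6), $\|\nabla L_{J'}(\theta)\|\le3\sqrt{m\beta}$.

By (5) and (6), $\|z-\theta\|^2_{G_J}\le2\beta$. Since $G_{J'}\preceq G_J\preceq mI$,
$$
\|\nabla L_{J'}(z)\|\le3\sqrt{m\beta}+2\|G_{J'}(z-\theta)\|\le3\sqrt{m\beta}+2\sqrt{2m\beta}\le6\sqrt{m\beta}.
$$
Summation by parts now gives $\sum_{t\in J}\nabla\ell_t(z)^\top(u_t-\bar u)\ge-6\sqrt{m\beta}\,V_J$. Expanding each $\ell_t$ around $z$,
$$
\sum_{t\in J}\ell_t(u_t)\ge L_J(z)+g^\top(\bar u-z)+\sum_{t\in J}\big(x_t^\top(u_t-z)\big)^2-6\sqrt{m\beta}\,V_J .
$$
Subtract this from $L_J(\mathrm{alg})=L_J(z)+\kappa-\sigma$. ∎

From now on let $M=4d$ and $b=\beta/3$.

**Lemma 4.** *Suppose $J$ ends with a lead and $(\theta,A)$ is replaced by $(\theta',A')$. Let $\mu=\lambda_1(A^{-1/2}G_JA^{-1/2})$. Then*
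$$
\sqrt{\Big(1+\frac1M\Big)\|\bar u-\theta'\|^2_{A'}+\frac b{1+\mu}}\ \le\ \sqrt{\|\bar u-\theta\|_A^2+F_J}+\sqrt m\,V_J .
$$

*Proof.* Let $f(v)=L_J(v)+\kappa-L_J(\mathrm{alg})$. By (5),
$$f(v)=\sigma+g^\top(v-z)+\|v-z\|^2_{G_J}.$$
The vector $\theta'$ minimizes a quadratic with Hessian $2(A+G_J)$ over a convex set that contains $\bar u$. Therefore
$$
\|\bar u-\theta'\|^2_{A+G_J}+\big[\|\theta'-\theta\|_A^2+f(\theta')\big]\le\|\bar u-\theta\|_A^2+f(\bar u).\tag{7}
$$
By (4), $A+G_J\succeq(1+1/M)A'$.

Next we bound the bracket. We have $\|\theta-z\|_{G_J}\le\sqrt\mu\,\|\theta-\theta'\|_A+\|\theta'-z\|_{G_J}$, so Cauchy–Schwarz gives
$$
\|\theta-z\|^2_{G_J}\le(1+\mu)\big(\|\theta-\theta'\|^2_A+\|\theta'-z\|^2_{G_J}\big).
$$
By (5), $g^\top(\theta-z)\le3g^\top(\theta'-z)$. Hence $f(\theta)$ is at most $3(1+\mu)$ times the bracket. A lead implies $f(\theta)\ge\beta$, so the bracket is at least $b/(1+\mu)$.

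Finally, $f(\bar u)$ is obtained from $F_J$ by replacing each $x_t^\top(u_t-z)$ with $x_t^\top(\bar u-z)$. There are at most $m$ such numbers, and each changes by at most $V_J$. Take square roots in (7) and apply the triangle inequality in $\mathbb R^{|J|+1}$. ∎

**Lemma 5.** *Let $J_1,\dots,J_q$ be the segments that end with a lead. Then*
$$
\kappa q\le\sum_{i=1}^qF_{J_i}+\min\Big\{44\kappa\sqrt{dm/\beta}\,(V+1),\ 2\kappa^2(S+1)\Big\}.
$$

*Proof.* Let $(\theta_i,A_i)$ be the reference on $J_i$, let $(\theta_{i+1},A_{i+1})$ be its update, and let $\mu_i$ be as in Lemma 4. Put $\eta_i=1/(1+\mu_i)$. We bound $\sum_i\eta_i$ from both sides.

*Lower bound.* Since $\lambda_j(A_i)\le4m$ and $\lambda_j(A_i)\le\lambda_j(A_i+G_{J_i})$, the cap lowers the log-determinant of $A_i+G_{J_i}$ by at most
$$
\sum_j\frac{\lambda_j(A_i+G_{J_i})-\lambda_j(A_i)}{4m}=\frac{\operatorname{Tr}G_{J_i}}{4m}\le\frac14 .
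$$
The scalar factor in (4) lowers it by $d\ln(1+1/M)\le1/4$. Thus
$$
\ln(1+\mu_i)\le\ln\frac{\det(A_i+G_{J_i})}{\det A_i}\le\ln\frac{\det A_{i+1}}{\det A_i}+\frac12 .
$$
Now $\eta_i\ge1-\ln(1+\mu_i)$ and $\det A_{q+1}\le\det A_1$. Summing over $i$,
$$
\sum_i\eta_i\ge q/2.\tag{8}
$$

*Upper bound.* Let $t_i$ be the last round of $J_i$, and set $t_0=0$ and $u_0=0$. Define
$$
W_i=\sum_{t=t_{i-1}}^{t_i-1}\|u_{t+1}-u_t\|,\qquad \rho_i=\|u_{t_i}-\theta_{i+1}\|_{A_{i+1}} .
$$
Then $\rho_0=0$, $\rho_i\le4\sqrt m$, $V_{J_i}\le W_i$, and $\|u_{t_i}-\theta_i\|_{A_i}\le\rho_{i-1}+2\sqrt m\,W_i$. Lemma 4 gives
$$
a_i:=\sqrt{(1+1/M)\rho_i^2+b\eta_i}\ \le\ \sqrt{\rho_{i-1}^2+F_{J_i}}+3\sqrt m\,W_i.\tag{9}
$$
We apply the increasing function $\psi(x)=M\ln\big(1+x^2/(Mb)\big)$, $x\ge0$, to (9). It has three properties.

- Its derivative is at most $\sqrt{M/b}=\sqrt{12d/\beta}$.
- For $F\ge0$ we have $\psi(\sqrt{x^2+F})\le\psi(x)+F/b$.
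- Since $\eta_i\le1$, we have $Mb+a_i^2\ge(1+\eta_i/M)(Mb+\rho_i^2)$. Hence $\psi(a_i)\ge\psi(\rho_i)+\eta_i/2$.

It follows that
$$
\eta_i/2\le\psi(\rho_{i-1})-\psi(\rho_i)+F_{J_i}/b+E_i\tag{10}
$$
with $E_i=11\sqrt{dm/\beta}\,W_i$. Inequality (10) also holds with $E_i=\kappa/2$, because
$$\eta_i/2+\psi(\rho_i)\le\tfrac12+4d\ln\big(1+12m/(d\beta)\big)\le\kappa/2.$$
Let $E_i$ be the smaller of the two values.

Summing (10) and using (8) gives $q/4\le\sum_iF_{J_i}/b+\sum_iE_i$. Multiply by $4\kappa$, which is at most $b$. The lemma follows because $\sum_iW_i\le V+1$ and at most $S+1$ of the $W_i$ are nonzero. ∎

**Theorem 6.** *Let $\kappa=16+9d\ln(1+m/d)$ and $12\kappa\le\beta\le m$. On every sequence, the regret of CORAL against a comparator with drift $V$ and $S$ shifts is at most*
$$
\kappa\Big\lceil\frac Tm\Big\rceil+6\sqrt{m\beta}\;V+\min\Big\{44\kappa\sqrt{dm/\beta}\,(V+1),\ 2\kappa^2(S+1)\Big\}.
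$$

*Proof.* A segment that does not end with a lead has length $m$ or is the last one. There are at most $\lceil T/m\rceil$ of these. Sum Lemma 3 over all segments and apply Lemma 5. ∎

The exponent $5/6$ can be read off this bound. The two coefficients of $V$ balance at $\beta\asymp\kappa\sqrt d$. Optimizing $m$ then gives $\kappa^{2/3}d^{1/6}T^{1/3}V^{2/3}$, and $\kappa$ is of order $d$ up to a logarithm.

The proof uses the update (1) only through Lemma 1. Theorem 6 therefore applies to restarts of any regressor with the same stationary guarantee.

### B. Analysis of arbitrary reset rules

Let $d\ge2$ and $p=\lfloor d/2\rfloor$. All our inputs are basis vectors or zero. A sequence shorter than $T$ is padded with *empty* examples $(0,0)$, on which all losses vanish.

Each construction keeps $\|\tilde w_t\|\le1$, so by induction the projection never acts. The matrix stays diagonal. Write $w(j)$ and $D(j)$ for the current $j$th weight and diagonal entry. An example $(e_j,y)$ performs
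$$
w(j)\leftarrow w(j)+\frac{y-w(j)}{D(j)+1},\qquad D(j)\leftarrow D(j)+1,\tag{11}
$$
and a reset sets every $D(j)$ to $r$. Let $J$ be a run of examples on $e_j$ with no reset between them. Summing (2) gives, for every real $c$,
$$
L_J(\mathrm{alg})-L_J(ce_j)\ge-D(j)\,\big(w(j)-c\big)^2,\tag{12}
$$
where the right side is evaluated after the last update in $J$ and before any reset.

We need three gadgets, whose properties are proved in Appendices A–C. The first makes resets costly. A *sweep* visits $j=1,\dots,p$ in turn. On $e_j$ it presents $d$ pairs of labels $(\frac12,-\frac12)$, followed by $d$ labels $0$. A *noise block* of length $m$, where $m$ is a multiple of $3dp$, consists of $m/(3dp)$ sweeps.

**Lemma 7.** *Suppose coordinates $1,\dots,p$ are used only in noise blocks. For any reset times, $\sum_{j\le p}w(j)^2\le1/2$ throughout, and every noise block has nonnegative regret against the zero vector. If $D(1)=\dots=D(p)=r$ at the start of the block, this regret is at least*
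$$\frac p{12}\ln\Big(1+\frac m{p(r+3d)}\Big).$$

The second gadget makes it costly not to reset. A *wave* around $a$ with sign $s=\pm1$ consists of $n$ examples $(e_j,a+s/4)$ followed by $n$ examples $(e_j,a-s/4)$.

**Lemma 8.** *Let $2\le n\le1/\nu$, and suppose a comparator is constant on each of several waves. There is a perturbation of speed $\nu/2$ and norm at most $1/4$, vanishing outside these waves, whose addition lowers the comparator's loss by at least $\nu n^2/32$ per wave.*

The third gadget deals with algorithms whose learning rate is small even after a reset.

**Lemma 9.** *Let $n$ be a positive integer, and consider a reset algorithm with $r\ge2n$.*

*(a) If $4n\le1/\nu\le T$, then on some sequence it has regret at least $\nu Tn/1024$ against a comparator of speed $\nu$.*

*(b) If $K$ is a positive integer with $2nK\le T$, then on some sequence it has regret at least $Kn/512$ against a comparator with at most $2K$ shifts and $V\le K$.*

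We now combine the gadgets.

**Theorem 10.** *Let $n,m$ be positive integers such that $3dp$ divides $m$ and $2n\sqrt p\le m\le T/8$. Put*
$$
\Gamma=\frac p{12}\ln\Big(1+\frac m{p(2n+3d)}\Big).
$$
*The following hold for every reset algorithm.*

*(a) Suppose $n\ge2$, $4n\le1/\nu\le T$ and $n\le2\nu\sqrt p\,m^2$. Then on some sequence the regret against a comparator of speed $\nu$ is at least*
$$T\min\Big\{\frac{\Gamma}{16m},\ \frac{\nu n}{1024}\Big\}.$$

*(b) Suppose $2n^2\le m\Gamma$, and $K$ is a positive integer with $4nK\le T$. Then on some sequence, either the regret against the zero vector is at least $T\Gamma/(32m)$, or the regret is at least $Kn/512$ against a comparator with at most $3K$ shifts and $V\le K$.*

*Proof.* By Lemma 9 we may assume $r<2n$. In part (a), set $K=\lfloor T/(4n)\rfloor\ge T/(8n)$. In both parts, set $H=\lfloor T/(8m)\rfloor\ge T/(16m)$ and $\gamma=n/(4m)$. Note that $\sqrt p\,\gamma\le1/8$.

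*The sequence.* The rule is deterministic, so we can build the sequence while simulating it. The sequence consists of cycles, which use the coordinates $j=p+1,\dots,2p$ in cyclic order. Each cycle has two parts.

1. A noise block of length $m$ is presented in full, whatever the rule does.
2. A *probe* of coordinate $j$ follows. Let $a$ be the current value of $w(j)$. Let $s=-1$ if $a>0$, and $s=1$ otherwise. We present $m$ examples $(e_j,a)$ and then repeat waves around $a$ with sign $s$. The probe, and with it the cycle, ends on the first of its rounds on which the rule resets.

We stop as soon as $H$ cycles have ended or $K$ waves have been completed in total. Each cycle has at most $2m+2n\le4m$ rounds outside completed waves. The length is therefore at most $4mH+2nK\le T$.

Every cycle begins at time zero or immediately after a reset. By Lemma 7, its noise block has regret at least $\Gamma$ against any comparator that vanishes on the first $p$ coordinates.

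A probe starts with $D(j)=r$ and $w(j)=a$. By (11), during the probe $D(j)(w(j)-a)$ equals the sum of $y-a$ over its labels so far. This sum is zero for the first $m$ rounds and afterwards lies between $0$ and $sn/4$. Thus $w(j)-a$ lies between $0$ and $s\gamma$. By the choice of $s$ and induction, $|w(j)|\le\gamma$ at all times. In particular the labels are admissible, and $\|w\|^2\le1/2+p\gamma^2<1$.

*Part (a).* We define a comparator coordinate by coordinate. During a probe of $j$, its $j$th coordinate equals the value of $w(j)$ at the *end* of that probe. It is interpolated linearly between consecutive probes of $j$, and is constant before the first and after the last. Coordinates that are never probed are zero.

By (12), the regret against this comparator is nonnegative on every probe. Its norm is at most $\sqrt p\,\gamma\le1/8$. Two consecutive probes of $j$ are separated by at least $pm$ rounds, and their final values differ by at most $\gamma$. Its speed is therefore at most
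$$
\sqrt p\cdot\frac{\gamma}{pm}=\frac n{4\sqrt p\,m^2}\le\frac\nu2 .
$$

If $H$ cycles have ended, the regret is at least $H\Gamma\ge T\Gamma/(16m)$. Otherwise $K$ waves were completed. Adding the perturbation of Lemma 8 gives a comparator of speed $\nu$ in the unit ball. The regret against it is at least $K\nu n^2/32\ge\nu Tn/256$.

*Part (b).* We first compare with the zero vector. A probe with $k$ completed waves ends with $D(j)\le r+m+2n(k+1)\le3m+2nk$. By assumption, $m\gamma^2=n^2/(16m)\le\Gamma/32$. By (12), the regret on its cycle is at least
$$
\Gamma-(3m+2nk)\gamma^2\ge\tfrac{29}{32}\Gamma-2nk\gamma^2.
$$
Suppose $H$ cycles have ended. Since $2nK\le T/2\le8mH$, the total is at least $\frac{21}{32}H\Gamma\ge T\Gamma/(32m)$.

Otherwise $K$ waves were completed, and the total is at least $-2nK\gamma^2\ge-nK/32$. Now let $u_t=y_tx_t$ on the completed waves and $u_t=0$ elsewhere. Compared with the zero vector, this saves at least $n/8$ on each wave. Each wave adds at most three shifts and, as $|a|\le1/4$, at most $1$ to the drift. The regret against this comparator is at least $3nK/32$. ∎

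Part (b) also shows that small stationary regret must be paid for under drift.

**Corollary 11.** *Let $d\ge2$ and $1\le B\le T/7000$. Suppose a reset algorithm has regret at most $B$ against the zero vector on every sequence. Then for every integer $1\le K\le\sqrt{TB}$, on some sequence it has regret $\Omega(K\sqrt{T/B})$ against a comparator with at most $3K$ shifts and $V\le K$.*

*Proof.* Use only two coordinates, so that Theorem 10(b) applies with $d=2$ and $p=1$. Take $n=\lfloor\sqrt{T/(7000B)}\rfloor\ge1$ and $m=24n^2$. Then $\Gamma\ge(\ln4)/12>1/9$, and all the hypotheses hold. The first alternative would give regret at least $T/(6912n^2)>B$, so the second holds. ∎

We close this section with three remarks.

First, [1] asks for algorithms that need no advance knowledge of the drift. Ensembles achieve this [10]–[13], but by Corollary 11 reset algorithms cannot. For fixed $d$, one with the optimal regret $\tilde O(T^{1/3})$ at $V=1$ has regret $\tilde\Omega(T^{1/3}V)$ for $1\le V\le T^{2/3}$, instead of $\tilde O(T^{1/3}V^{2/3})$. One with logarithmic stationary regret suffers $\tilde\Omega(\sqrt T)$ from three shifts.

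Second, at speed $\nu$ the leading term of the bound for LASER in [1] is $O(d^{2/3}T\nu^{2/3})$. Theorem 2 shows that no choice of thresholds gives ARCOR the exponent $2/3$. CORAL has this exponent, and its extra factor $d^{1/6}\ln^{2/3}(1/\nu)$ is unavoidable for reset algorithms.

Third, the factor $d^{1/6}$ comes from deciding online. Wang et al. [12, Lemma 1] show that for every comparator and $0<\varepsilon\le1$ there is a random sequence in the ball of radius $2$ with mean $u_t$, mean squared distance at most $\varepsilon^2$ from $u_t$, and at most $V/\varepsilon$ expected shifts. Reset at its shifts and apply our Lemma 1 with $m=T$. The expected regret is at most $\kappa(1+V/\varepsilon)+T\varepsilon^2$. So reset times chosen in hindsight achieve $\tilde O(d+d^{2/3}T^{1/3}V^{2/3})$.

## VII. Summary and Conclusions

We determined, up to absolute constants, the best regret obtainable by resetting the covariance of a single second-order regressor. The answer covers both drift measures of [1], as well as shifting comparators. Reading the labels improves the dependence on the speed from $\nu^{1/2}$ to $(\nu\ln(1/\nu))^{2/3}$, and resetting after a lead is an optimal way to use them.

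The results are theoretical, and the constants have not been optimized. The lower bounds concern the update (1). They do not cover forgetting factors, partial resets, or randomized rules on data fixed in advance. We leave two questions open. One is the optimal rate when $T/V$ is smaller than $d^6$. The other is how much of the gap between $d^{5/6}$ and $d^{1/3}$ can be closed by resetting the matrix only on a chosen subspace.

## Appendix

### A. Proof of Lemma 7

Fix $j\le p$. By (11), $w(j)$ is a convex combination of $0$ and past labels, so $|w(j)|\le1/2$.

An update adds the label to the product $D(j)w(j)$, and a reset multiplies this product by a number in $(0,1]$. Hence $D(j)w(j)=\sum_ic_iy_i$, summed over the past labels of coordinate $j$, with $0\le c_1\le c_2\le\dots\le1$. Every suffix sum of these labels lies in $[-1/2,1/2]$. Summation by parts gives $|D(j)w(j)|\le1/2$.

Let $D$ be the value of $D(j)$ just before a run of $d$ zero labels. The $k$th of them multiplies $|w(j)|$ by at most $(D+k-1)/(D+k)$, with or without resets. After the run, $|w(j)|\le1/(2(D+d))\le1/(2d)$. At any time, at most one coordinate is in the middle of a visit. Therefore $\sum_{j\le p}w(j)^2\le1/4+p/(4d^2)\le1/2$.

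A zero label gives nonnegative regret against the zero vector. Consider a pair that starts with weight $w$ and step size $\alpha=1/(D(j)+1)\le1$. The second prediction is $w'=w+\alpha(1/2-w)$, whether or not a reset intervenes. The regret on the pair is
$$
(w-\tfrac12)^2+(w'+\tfrac12)^2-\tfrac12=w^2+w'^2+\alpha(\tfrac12-w)\ge\frac\alpha2-\frac{\alpha^2}4\ge\frac\alpha4 .
$$
If the block starts with $D(1)=\dots=D(p)=r$, each of the $pd$ pairs in its $k$th sweep has $\alpha\ge1/(r+3dk)$. Comparing the sum with an integral,
$$
\sum_{k=1}^{m/(3dp)}\frac{pd}{4(r+3dk)}\ge\frac p{12}\ln\Big(1+\frac m{p(r+3d)}\Big).\qquad∎
$$

### B. Proof of Lemma 8

For $1\le k\le n$, put $\phi_k=\frac\nu2\min\{k,n-k\}$ and $\phi_{n+k}=-\phi_k$. On the $k$th round of each wave, add $s\phi_ke_j$ to the comparator. Since $\phi_n=\phi_{2n}=0$, the perturbation has speed $\nu/2$. Also $|\phi_k|\le\nu n/4\le1/4$.

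The comparator is constant on the wave and $\sum_k\phi_k=0$. Its loss therefore falls by
$$
\frac12\sum_k|\phi_k|-\sum_k\phi_k^2\ge\frac14\sum_k|\phi_k|=\frac\nu4\Big\lfloor\frac{n^2}4\Big\rfloor\ge\frac{\nu n^2}{32}.\qquad∎
$$

### C. Proof of Lemma 9

Let $a=1/16$. Repeat $K$ times a run of $n$ examples $(e_1,a)$ followed by a run of $n$ examples $(e_1,-a)$. Always $|w(1)|\le a$, so an update changes $w(1)$ by at most $2a/r\le a/n$.

The predictions on the $k$th examples of the two runs thus differ by at most $a$, while the labels differ by $2a$. The two losses sum to at least $a^2/2$. The total loss is at least $Kn/512$.

For (b), the comparator that follows the labels has zero loss, fewer than $2K$ shifts, and drift at most $K/4$.

For (a), insert $\lfloor1/(4\nu)\rfloor\ge1/(8\nu)$ empty examples after each run. They do not change $w$, and they let a comparator of speed $\nu$ travel between $ae_1$ and $-ae_1$. One repetition takes at most $1/\nu$ rounds, so we can take $K=\lfloor\nu T\rfloor\ge\nu T/2$. ∎

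### D. Proof of Theorem 2(a) and (b)

Let $h=d\ln N$. Put $\tau=\sqrt d$ for part (a) and $\tau=1$ for part (b), and define
$$
m_0=(N^2h/\tau)^{1/3},\qquad n_0=(Nh^2\tau)^{1/3}.
$$
Then $n_0^2=h\tau m_0$ and $n_0=\nu\tau m_0^2$. In both parts, the claimed rate equals $\nu Tn_0=Th/m_0$. Since $d\le N^{1/6}$, for large enough $N_0$ we have
$$
N^{2/3}\le m_0\le N^{3/4},\qquad N^{1/3}\le n_0\le N^{1/2},\qquad\frac{m_0}{dn_0}\ge\frac{N^{1/3}}{d^{5/3}\ln^{1/3}N}\ge N^{1/20}.\tag{13}
$$

*Upper bounds.* Run CORAL with $m=\lceil m_0\rceil$ and $\beta=12\kappa\tau$. Then $\kappa=O(h)$ and $\beta=O(N^{1/4}\ln N)$, so $\beta\le m\le T$. In both parts $V\le2\nu T$ and $\sqrt{m\beta}=O(n_0)$. The first two terms in Theorem 6 are therefore $O(\nu Tn_0)$.

It remains to bound the third term. In (a), $\kappa\sqrt{dm/\beta}=\sqrt{\kappa\tau m/12}=O(n_0)$ and $V+1\le2\nu T$. In (b), $h^4\le N$ gives $\kappa^2=O(n_0)$, and $S+1\le2\nu T$.

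*Lower bounds.* Let $m$ be the least multiple of $3dp$ that is at least $m_0$. By (13), $m\le2m_0\le T/8$. For every $n\le n_0$ we have $p(2n+3d)\le\frac52dn_0$. So (13) gives $\Gamma\ge ch$ for an absolute constant $c\in(0,1]$, and also $2n\sqrt p\le m$ and $4n\le N$. Take $n=\lfloor\sqrt{c/2}\,n_0\rfloor$, which is at least $2$ for large $N_0$.

In (a), $n\le n_0=\nu\sqrt d\,m_0^2\le2\nu\sqrt p\,m^2$. Theorem 10(a) gives regret $\Omega(\nu Tn_0)$.

In (b), $2n^2\le chm_0\le m\Gamma$. Take $K=\lfloor S/3\rfloor\ge S/6$, so that $4nK\le NS=T$. Each alternative in Theorem 10(b) gives regret $\Omega(\nu Tn_0)$ against a comparator with at most $S$ shifts. ∎

### E. Proof of Theorem 2(c)

The upper bound is the usual first-order argument [5], [6]. Take $R_B=1$ and $r=\sqrt N$, and reset on every round. By (2),
$$
\ell_t(\mathrm{alg})-\ell_t(u_t)\le r\|u_t-w_{t-1}\|^2-r\|u_t-w_t\|^2+4/r .
$$
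The sum over $t$ is at most $r(1+4V)+4T/r\le9T\sqrt\nu$.

For the lower bound, let $n=\lceil\sqrt N\rceil$. If $r\ge2n$, apply Lemma 9(a). Otherwise use the gadgets with $d=2$ and $p=1$. Present $\lfloor T/(8n)\rfloor$ cycles, each consisting of $2n$ inputs $e_2$ followed by a noise block of length $6n$. The inputs determine all the reset times, so we may choose the labels on $e_2$ knowing those times.

- If the rule resets on one of the $2n$ rounds, we label all of them $0$. By Lemma 7, the regret of the cycle against the zero vector is at least $\frac1{12}\ln\frac74>\frac1{32}$.
- Otherwise we label them as a wave around $0$. The best constant on this wave is $0$, so by (12) with $c=w(2)$ the regret against the zero vector is nonnegative on the wave. It is also nonnegative on the noise block. The perturbation of Lemma 8 raises the regret of the cycle by at least $\nu n^2/32\ge1/32$.

Throughout, $|w(2)|\le1/4$, so the projection never acts. The resulting comparator has speed $\nu/2$, and the regret is at least $\lfloor T/(8n)\rfloor/32=\Omega(T\sqrt\nu)$. ∎
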